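# Four Points and Polylogarithmic Granularity Suffice for Approximate Reasoning about Relative Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Oriented Point Algebra $\mathcal{OPRA}_m$ describes relative directions with an adjustable granularity $m$. Its consistency problem is hard even for scenarios, which give one base relation for every pair of variables. We study whether finer granularity makes local tests approximately complete. We prove that if every four variables of a scenario on $n$ variables are consistent, then the whole scenario can be realized with all angular errors at most $Cm^{-\gamma}\log^2 n$, where $C,\gamma>0$ are absolute constants. For a fixed tolerance, polylogarithmic granularity therefore suffices. Four cannot be replaced by three: algebraically closed scenarios can force a constant error however large $m$ is. Moreover, tests on any fixed number of variables need granularity $\Omega(\log n/\log\log n)$ to guarantee a sufficiently small constant error.

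**Keywords:** Qualitative Spatial Reasoning, Local Consistency, Granularity, Direction Networks

## 1 Introduction

Qualitative reasoning about direction rests on two simplifications. Angles are replaced by sectors, and large configurations are examined a few objects at a time. In the calculus $\mathcal{OPRA}_m$ [9] the first simplification is adjustable. Mossakowski and Moratz [10] computed its composition table for every $m$ and discussed which granularities are adequate in applications. Their work leads to the following question.

> How fine must the granularity be before a description that passes all local tests is guaranteed to describe, at least approximately, an actual configuration?

The known results on exact realization are negative. Algebraic closure does not decide consistency of scenarios [3, 8]. Consistency is NP-hard [16], and reasoning with relative directions is complete for the existential theory of the reals [5]. Proposed approximations use global systems of linear inequalities, either for the angles of triangles [7] or for positions with discretized orientations, as in StarVars [6].

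For exactly known directions there is a positive result from topology. Sinha [13] showed that conditions on three and four points characterize the limits of realizable direction data. Related conditions on angles are studied in [2]. Sinha's theorem and compactness imply that, for given $n$ and tolerance, some granularity makes four-point tests sufficient. They give no bound on its growth with $n$, and we know of no earlier such bound.

We show that the required granularity is $(\log n)^{\Theta(1)}$. Let $E_k(n,m)$ be the worst unavoidable angular error among $\mathcal{OPRA}_m$ scenarios on at most $n$ variables in which every $k$ variables are consistent. There are absolute positive constants $C,\gamma,\varepsilon_0,m_0$ such that

$$
\begin{aligned}
E_3(4,m)&\ge\varepsilon_0 &&(m\ge m_0),\\
E_4(n,m)&\le Cm^{-\gamma}\log^2 n &&(m\ge1,\ n\ge4),\\
E_k\big((km)^{5m},m\big)&\ge\varepsilon_0 &&(m\ge m_0,\ k\ge4).
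\end{aligned}
$$

The upper bound needs neither general position nor a bound on ratios of distances. It is an asymptotic result: the exponent $\gamma$ from our proof is small, and we do not compute it.

Section 2 begins with the definitions and the failure of algebraic closure. It then develops the geometric ingredients of the upper bound, proves that bound (Theorem 7), and gives the lower bound (Theorem 8). Section 3 draws consequences for constraint reasoning.

## 2 Local reasoning in the oriented point algebra

### 2.1 O-point relations and approximate solutions

An *o-point* $A$ has a position in the plane and an orientation $\phi_A$. For $i\in\mathbb Z_{4m}$, the range $[i]_m$ is $\{i\pi/(2m)\}$ if $i$ is even. If $i$ is odd, it is the open interval of length $\pi/m$ centred at $i\pi/(2m)$. Write $\varphi_{AB}$ for the direction from $A$ to $B$. There are two kinds of base relations:

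- $A\,{}_m\angle_i^j\,B$ means that the positions differ, $\varphi_{AB}-\phi_A\in[i]_m$ and $\varphi_{BA}-\phi_B\in[j]_m$.
- $A\,{}_m\angle i\,B$ means that the positions agree and $\phi_B-\phi_A\in[i]_m$.

A *scenario* gives one base relation for each pair of variables. It is *$k$-locally consistent* if each restriction to at most $k$ variables has a solution. By the definition of weak composition, 3-local consistency is the same as algebraic closure.

In an *$\varepsilon$-solution*, positions coincide exactly where prescribed, and every angle is within $\varepsilon$ of its prescribed range. The error of a scenario is the infimum of such $\varepsilon$. Thus $E_k(n,m)$ is the supremum of the errors of $k$-locally consistent scenarios on at most $n$ variables.

We mostly work with absolute directions in the plane $\mathbb C$. A *direction field* on a finite set $V$ consists of unit vectors $u_{ij}=-u_{ji}$ for $i\ne j$. Put

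$$K_{ij}(\varepsilon)=\{0\}\cup\{z\neq0:|\arg(z/u_{ij})|\le\varepsilon\}.$$

A *weak $\varepsilon$-drawing* of $S\subseteq V$ is a map $p:S\to\mathbb C$ with $p_j-p_i\in K_{ij}(\varepsilon)$ for all pairs. It is an *$\varepsilon$-drawing* if it is also injective. For any map $p$, define the *residual*

$$\operatorname{res}_p(i,j)=\operatorname{dist}(p_j-p_i,\ \mathbb R_{\ge0}u_{ij}).$$

We write $z\times z'=\operatorname{Im}(\bar zz')$. When a pair $(i,j)$ is understood, $\Delta p=p_j-p_i$. Constants in $O(\cdot)$ are absolute. Two elementary facts will be used.

**(F1)** Let $z_1,\dots,z_r\in K_{ij}(\varepsilon)$ with $\varepsilon\le1$. Then $|\sum z_l|\ge\frac12\sum|z_l|$. Consequently, if $|e|\le\tau\sum|z_l|$ with $\tau\le\frac14$, then $e+\sum z_l\in K_{ij}(\varepsilon+O(\tau))$. This vector is nonzero unless all $z_l$ vanish.

**(F2)** Suppose each relation of a scenario is satisfied by two o-points of orientation $0$ lying in direction $u_{AB}$. In an $\varepsilon$-solution, the identity $\varphi_{BA}=\varphi_{AB}+\pi$ forces all orientations to agree up to $O(\varepsilon+1/m)$. After a rotation, the positions therefore form an $O(\varepsilon+1/m)$-drawing of $u$.

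**Proposition 1.** *For all sufficiently large $m$, $E_3(4,m)$ is at least an absolute positive constant.*

*Proof.* Take
$$u_{12}=u_{43}=1,\qquad u_{14}=u_{23}=\mathrm i,\qquad u_{13}=e^{\mathrm i\pi/6},\qquad u_{24}=e^{2\mathrm i\pi/3}.$$
Form the scenario given by these directions and orientation $0$. Every triple is realized by a right triangle.

In a drawing of all four points with small error, triangle $123$ makes $|p_3-p_1|/|p_2-p_1|$ close to $2/\sqrt3$. Triangle $134$ then makes $|p_4-p_1|/|p_2-p_1|$ close to $1/\sqrt3$. But triangle $124$ makes this ratio close to $\sqrt3$. Now apply (F2). ∎

### 2.2 From four points to six

Our first ingredient allows us to work with six points at a time.

**Proposition 2.** *There are $C,\gamma_1>0$ such that, for $0<\delta\le1$, if every set of at most four points has a $\delta$-drawing, then every set of at most six points has a $C\delta^{\gamma_1}$-drawing.*

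*Proof.* Sinha [13, Theorem 5.14], restated in [14, Theorem 4.4], proved that the closure of the set of exactly realizable direction fields consists of the *three-dependent* and *four-consistent* fields. These are conditions on the restrictions to three and four points. Hence a field lies in this closure if all its restrictions to at most four points do.

For a field $u$ on five or six points, put
$$e(u)=\inf_{p\text{ injective}}\ \max_{i\ne j}\left|\frac{p_j-p_i}{|p_j-p_i|}-u_{ij}\right|.$$
Let $e_4(u)$ be the maximum of the same quantity over restrictions to at most four points. Both functions are continuous and semialgebraic on a torus, and $e_4=0$ implies $e=0$.

The Łojasiewicz inequality [1, Corollary 2.6.7] states that continuous semialgebraic functions $f,g$ on a compact semialgebraic set, with $f^{-1}(0)\subseteq g^{-1}(0)$, satisfy $|g|^N\le C|f|$ for some $N$ and $C$. Apply it to $f=e_4$ and $g=e$. ∎

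### 2.3 Distances from a single point

Next we place all points as seen from one observer $o$. Errors are measured relative to the distance from $o$, and the bound is independent of $|V|$.

**Proposition 3.** *Let $\alpha>0$ be sufficiently small, and suppose every set of at most six points has an $\alpha^{10}$-drawing. For every $o\in V$ there are numbers $\rho_j>0$, $j\ne o$, such that $q_o=0$ and $q_j=\rho_ju_{oj}$ satisfy*
$$\operatorname{res}_q(i,j)=O(\alpha)(|q_i|+|q_j|)\qquad\text{for all }i\ne j.$$

*Proof.* In this proof a *drawing* is an $\alpha^{10}$-drawing of a set containing $o$, and $r_j$ is the distance from $o$ to $j$ in it. Put
$$\lambda=1+\alpha,\qquad L=\lceil\log_\lambda(1/\alpha)\rceil,\qquad s(i,j)=|u_{oi}\times u_{oj}|.$$
The function $s$ satisfies the triangle inequality.

*Step 1: transfer between drawings.* We claim:

**(T)** Let $s(i,j)\ge\alpha^4$ and $\alpha^4\le B\le\alpha^{-4}$. If some drawing has $r_j\le Br_i$, then every drawing containing $i,j$ has $r_j\le\sqrt\lambda\,Br_i$.

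Put $a=|u_{ij}\times u_{oi}|$ and $b=|u_{ij}\times u_{oj}|$. Then $a+b\ge\alpha^4$, and every drawing satisfies $|br_j-ar_i|=O(\alpha^{10})(r_i+r_j)$. Thus
$$\frac{r_j}{r_i+r_j}=\frac a{a+b}+O(\alpha^6).$$
Replacing $B$ by $\sqrt\lambda B$ increases $B/(1+B)$ by $\Omega(\alpha^5)$. This proves (T).

We now define arcs $i\to j$ of integer weight $w$ on $V\setminus\{o\}$.

- An *ascending arc* has $1\le w\le L$ and a witness $z$ such that $r_j\le\lambda^{w-1}r_i$ in every drawing containing $i,j,z$.
- A *descending arc* has $-L\le w\le0$ and $s(i,j)\ge\alpha$, and $r_j\le\lambda^{w-1}r_i$ holds in every drawing containing $i,j$.

Loops are allowed, and a witness may coincide with an endpoint.

*Step 2: blocks.* A *block* is a walk $i_0\to\dots\to i_N=j$ consisting of $N-1\ge0$ ascending arcs followed by one descending arc. Suppose its total weight $W$ is at most $L$. We find a point $z$ with $s(z,j)\ge\alpha^3$ such that every drawing containing $i_0,z,j$ satisfies
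$$r_j\le\lambda^{W-1}r_{i_0},\qquad\text{and, if }W\le0,\quad r_j\le r_z\le\alpha^{-2}r_{i_0}.\tag{1}$$

The ascending arcs have total weight at most $2L$, so $N\le2L+1\le\alpha^{-2}$. The numbers $s(i_t,j)$ therefore leave a gap of length at least $\alpha^3$ between $0$ and $s(i_{N-1},j)\ge\alpha$. Call the vertices above this gap *high* and the others *low*. Then $j$ is low, $i_{N-1}$ is high, and $s\ge\alpha^3$ between the two classes.

For $t<N$, let $t'=N$ if $i_t$ is high. Otherwise let $t'$ be the next index of a high vertex. Let $v_t$ be the weight of the arc leaving $i_t$, reduced by one if $t=N-1$. We prove by downward induction that every drawing containing $i_t,i_{t'}$ has
$$r_{i_{t'}}\le\lambda^{v_t+\dots+v_{t'-1}}r_{i_t}.\tag{2}$$

For $t=N-1$ this is the definition. For smaller $t$, take a drawing of $o,i_t,i_{t+1},i_{(t+1)'},j$ and the witness of $i_t\to i_{t+1}$. The index $t'$ is reached from $t+1$ by at most two applications of the prime operation. Chaining the known inequalities gives (2) in this drawing, with a spare factor $\lambda^{-1}$ from the ascending arc. All exponents lie between $-L-1$ and $2L$, so (T) gives (2) in every drawing.

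Taking $z$ to be the first high vertex now yields (1).

*Step 3: no closed walk has negative weight.* Suppose otherwise, and choose such a walk with the fewest descending arcs. Split it into blocks after each descending arc.

If some final segment of a block has positive weight, the shortest such segment has weight at most $L$. By (1) it can be replaced by one ascending arc of the same weight, contrary to minimality. So every block has weight at most $0$.

Let $j_0,j_1,\dots,j_M=j_0$ be the ends of the blocks. We show for $t=M,\dots,1$ that there is a point $y_t$ such that $r_{j_0}\le r_{j_t}$ in every drawing containing $j_0,j_t,y_t$. This is trivial for $t=M$.

Assume it for $t+1$, and take $z$ from (1) for the block from $j_t$ to $j_{t+1}$. A drawing of $o,j_0,j_t,j_{t+1},y_{t+1},z$ has
$$r_{j_0}\le\lambda^{-1}r_{j_t}.\tag{3}$$
If $s(j_t,j_0)\ge\alpha^4$, then (T) completes the step.

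Otherwise, some $y\in\{z,j_{t+1}\}$ has $s(y,j_0)\ge\alpha^3/2$, and hence $s(y,j_t)\ge\alpha^4$. In our drawing, $r_{j_0}/r_y\le1$ and $r_y/r_{j_t}\le\alpha^{-2}$. Replace each of these ratios by its maximum with $\alpha^4$. Their product remains at most $\lambda^{-1}$. Two applications of (T) complete the step with $y_t=y$.

Finally, (3) for $t=0$ is a contradiction.

*Step 4: choosing the distances.* Let $w_{\min}(i,j)$ be $-L$ if $s(i,j)\ge\alpha$, and $1$ otherwise. Let $w(i,j)$ be the least integer $w\ge w_{\min}(i,j)$ such that all drawings containing $i,j$ have $r_j\le\lambda^{w-1}r_i$, or $\infty$ if there is none. If $w(i,j)\le L$, this defines an arc. By Step 3 and shortest paths, there are $\rho_j>0$ with $\rho_j\le\lambda^{w(i,j)}\rho_i$ for all these arcs.

Fix $i,j\neq o$ and put $t^*=\rho_j/(\rho_i+\rho_j)$. The function
$$g(t)=\operatorname{dist}\big(tu_{oj}-(1-t)u_{oi},\ \mathbb R_{\ge0}u_{ij}\big)$$
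is convex and 2-Lipschitz, and we must show $g(t^*)=O(\alpha)$.

We have $g(t)=O(\alpha)$ whenever $t=r_j/(r_i+r_j)$ comes from a drawing. If $s(i,j)<\alpha$, we also have $g(1/2)=O(\alpha)$. Indeed, either $u_{oj}-u_{oi}=O(\alpha)$, or both $u_{oj}$ and $-u_{oi}$ equal $u_{ij}+O(\alpha)$.

One of these values of $t$ is at least $t^*-O(\alpha)$:

- If $w(i,j)>L$, some drawing has $t\ge1-O(\alpha)$.
- If $w_{\min}<w(i,j)\le L$, some drawing has $r_j/r_i>\lambda^{-2}\rho_j/\rho_i$.
- If $w(i,j)=w_{\min}=-L$, then $t^*\le\alpha$.
- If $w(i,j)=w_{\min}=1$, then $t^*\le1/2+O(\alpha)$.

Exchanging $i$ and $j$ gives such a value at most $t^*+O(\alpha)$. Convexity and the Lipschitz bound give $g(t^*)=O(\alpha)$. ∎

### 2.4 Joining drawings

Proposition 3 does not control the direction between two points that are close together compared with their distance from $o$. We repair this recursively.

Let $|V|=n\ge4$ and $A=100\ln n$. Throughout this subsection, $\kappa>0$ is such that $A\kappa$ is below a small absolute constant, and every set of at most six points has a $\kappa^{160}$-drawing. We use four definitions.

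- A *sketch* of $S$ is a map from $S$ to the closed unit disc with all residuals at most $\kappa^7$.
- $S$ is *$\varepsilon$-good* if every sketch of $S$ is pointwise within $\kappa$ of an $\varepsilon$-drawing.
- A drawing $P$ is *centred at $o$* if $P_o=0$ and $\operatorname{res}_P(i,j)\le\kappa^7(|P_i|+|P_j|)$ for all pairs.
- A set $R\not\ni o$ is *narrow at $o$* if the vectors $u_{oj}$, $j\in R$, make pairwise angles of at most $1$.

The accuracy of a centred drawing does not depend on its angular error. This is why errors will add, rather than multiply, in the recursion.

The next proof uses a partition of unity in the manner of Whitney [15]. The drawings being joined may give the same pair very different lengths, so we adapt the weights and their supports to those drawings.

**Proposition 4.** *Let $o\in S$ and $\varepsilon\le1/2$. If all subsets of $S$ that are narrow at $o$ are $\varepsilon$-good, then $S$ has an $(\varepsilon+O(A\kappa))$-drawing centred at $o$.*

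*Proof.* Proposition 3 with $\alpha=\kappa^{16}$ gives $q$ with residuals at most $\kappa^{15}(|q_i|+|q_j|)$. Put $t_b=\kappa^7|q_b|$. For $b\ne o$, let $U_b\subseteq H_b\subseteq S_b$ consist of the $i\in S$ for which $|q_i-q_b|$ is at most $3t_b/A$, $t_b/2$ and $t_b$, respectively. For $i\in S_b$ we have $t_i/t_b=1+O(\kappa^7)$.

The set $S_b$ is narrow at $o$, and $(q-q_b)/t_b$ is a sketch of it. After rescaling and translating, we obtain an $\varepsilon$-drawing $p^b$ of $S_b$ with
$$p^b_b=q_b,\qquad |p^b_i-q_i|\le2\kappa t_b.$$

Call a pair $i,j$ *near* if $|q_i-q_j|\le\max(t_i,t_j)/A$. Call a near pair *tight* if $|p^b_i-p^b_j|\le t_b/(2nA)$ for every $b$ with $i,j\in U_b$. A *cluster* is a connected component of the graph of tight pairs.

Every $j$ in the cluster of $i\neq o$ satisfies $|q_j-q_i|\le t_i/A$. To see this, follow a simple path of tight pairs from $i$. If the bound holds up to some vertex, that vertex and the next one, $j$, lie in $U_i$. Summing the steps in $p^i$ gives $|p^i_j-q_i|\le t_i/(2A)$. Adding $2\kappa t_i$ gives the bound for $j$.

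Let $T_b$ be the union of the clusters meeting $H_b$. Then $H_b\subseteq T_b\subseteq S_b$. Define $P_o=0$ and, for $i\neq o$,
$$w_b(i)=\begin{cases}e^{-A|p^b_i-q_b|/t_b},&i\in T_b,\\0,&i\notin T_b,\end{cases}\qquad P_i=\frac{\sum_bw_b(i)p^b_i}{\sum_bw_b(i)}.$$
Here $w_i(i)=1$, and $|P_i-q_i|\le3\kappa t_i$.

Fix a pair and put $t=\max(t_i,t_j)$. Its residual under $P$ is $O(\kappa t)$, which gives the inequality required of a centred drawing. If the pair is not near, then $|\Delta P|\ge t/(2A)$, so its angular error is $O(A\kappa)$.

For a near pair, let $\sum'$ run over the $b$ with $i,j\in T_b$. This includes $b=i$. Subtracting the identities $\sum_bw_b(l)(p^b_l-P_l)=0$ for $l=j$ and $l=i$ gives
$$\Big({\sum}'w_b(j)\Big)\Delta P={\sum}'w_b(j)\Delta p^b+{\sum}'\big(w_b(j)-w_b(i)\big)(p^b_i-P_i)+J.\tag{4}$$
The term $J$ collects $\pm w_b(l)(p^b_l-P_l)$ over those $b$ for which $T_b$ contains exactly one member $l$ of the pair.

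Put $M=\sum'w_b(j)|\Delta p^b|>0$. Since $|\Delta p^b|\le2t_b/A$, we have
$$|w_b(j)-w_b(i)|=O\big(Aw_b(j)|\Delta p^b|/t\big).$$
The second sum on the right of (4) is therefore $O(A\kappa M)$.

If the pair is tight, then $J=0$. Otherwise some $b$ has $i,j\in U_b$ and $|\Delta p^b|>t_b/(2nA)$. Its weight $w_b(j)$ is at least $e^{-4}$, so $M=\Omega(t/(nA))$. In each term of $J$, one member of the pair lies outside $H_b$, which implies $|p^b_l-q_b|\ge t_b/3$. Hence
$$|J|=O(ne^{-A/3}\kappa t)=O(A\kappa M).$$
By (F1), $\Delta P$ is a nonzero element of $K_{ij}(\varepsilon+O(A\kappa))$. ∎

**Proposition 5.** *Let $|S|\ge2$ and $\varepsilon\le1/2$. If all subsets of $S$ of size at most $3|S|/4$ are $\varepsilon$-good, then $S$ is $(\varepsilon+O(A\kappa))$-good.*

*Proof.* There is an $o\in S$ at which every narrow subset of $S$ has size at most $3|S|/4$. Otherwise choose a larger narrow set at each point, and join two points if each lies in the other's set. This graph has more than
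$$\binom{|S|}2-|S|\left(\frac{|S|}4-1\right)>\frac{|S|^2}4$$
edges. By Mantel's theorem it contains a triangle. A drawing of that triangle has three angles of at most $1+2\kappa^{160}$, which is impossible.

Proposition 4 now supplies $\varepsilon'$-drawings, with $\varepsilon'=\varepsilon+O(A\kappa)$, of two kinds:

- a drawing of $S$ centred at $o$;
- a drawing of any $R\subseteq S$ with $|R|\le3|S|/4$, centred at any of its points.

Let $q$ be a sketch of $S$, of diameter $d\le2$. Translate $q$, and rotate it together with $u$, so that a diametral pair lies at $0$ and $d$. Write $q_j=x_j+\mathrm iy_j$ and $h=\max|y_j|$. Then $0\le x_j\le d$.

**Case 1: $h\ge\kappa^5$.** Here the directions essentially determine the shape. Let $q_a=0$ and $q_b=d$. Translate and scale the centred drawing $P$ of $S$ so that $P_a=0$ and its diameter is $d$. Its residuals are $O(\kappa^7)$, so $\Delta q\times\Delta P=O(\kappa^7d)$ for every pair.

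Put $\tau=\operatorname{Re}P_b/d$ and $Z=P-\tau q$. Then
$$Z_a=0,\qquad Z_b=O(\kappa^7),\qquad\Delta q\times\Delta Z=O(\kappa^7d).$$
The pairs $(a,j)$ and $(b,j)$ give $\operatorname{Im}Z_j=O(\kappa^7)$ and $y_j\operatorname{Re}Z_j=O(\kappa^7d)$. Choose $e$ with $|y_e|=h$. Then $\operatorname{Re}Z_e=O(\kappa^7d/h)$, so the pair $(j,e)$ gives $(y_e-y_j)\operatorname{Re}Z_j=O(\kappa^7d)$. Adding the two estimates for $\operatorname{Re}Z_j$ shows that $Z_j=O(\kappa^2d)$.

Comparing diameters gives $|\tau|=1+O(\kappa^2)$. Also $\tau>0$, since $q_b$ and $P_b$ are close to the same ray. Thus $|P_j-q_j|=O(\kappa^2)\le\kappa$.

**Case 2: $h<\kappa^5$.** Now the directions need not determine the spacing along the axis. We reproduce that spacing by adding up step functions.

Put $\mu=\kappa^2$ and $\xi=\kappa^3/n$. Call $(i,j)$ *long* if $x_j-x_i\ge\mu$. For such a pair, $|\arg u_{ij}|=O(\kappa^3)$. A *step at $s$* on $R\subseteq S$ is a weak $(\varepsilon'+O(A\kappa))$-drawing $G$ of $R$ such that:

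- $|G_j|\le2$, and either $G_j=0$ or $|\arg G_j|=O(A\kappa)$;
- $|G_j|\le\xi$ if $x_j\le s-3\mu$;
- $|G_j-1|\le\xi$ if $x_j\ge s+3\mu$.

*Constructing a step.* If $[s-2\mu,s-\mu]$ or $[s+\mu,s+2\mu]$ contains no $x_j$ with $j\in R$, use the indicator function of the points to the right of that interval. All pairs it separates are long.

Otherwise choose $a,b\in R$ in the first and second interval. Suppose an $\varepsilon'$-drawing $P$ of $R$ centred at $a$ is available. Scale it so that $|P_b|=1$, and write $P_j=X_j+\mathrm iY_j$. Then $P_b=1+O(\kappa^3)$. Every point forms a long pair, in one order, with $a$ or $b$. Since $P$ is centred, this gives
$$|Y_j|=O(\kappa^3)(1+|X_j|).\tag{5}$$
For the same reason, $X_j\le0$ if $x_j\le s-3\mu$, and $X_j\ge3/4$ if $x_j\ge s+3\mu$.

Put $D=A/\kappa$. Let $f$ be the probability density proportional to $(1+(X-\frac12)^2)^{-D}$, and let $F$ be its distribution function. The mass outside $[\frac14,\frac34]$ is $O(e^{-D/25})$, which is at most $\xi/2$. Define
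$$G_j=F(X_j)+\mathrm if(X_j)Y_j.$$

Let $\ell(X)=(1+|X|)/D$. Since $|f'/f|=O(1/\ell)$, the density varies by a bounded factor within distance $\ell(X)$ of $X$. If $I$ is an interval with endpoint $X$, and $\bar f$ is the mean of $f$ on $I$, it follows that
$$|f(X)-\bar f|\,\ell(X)=O(\bar f\,|I|).\tag{6}$$
For $|I|\le\ell(X)$ this is the derivative bound. For longer intervals, both $f(X)\ell(X)$ and $\bar f\ell(X)$ are $O(\int_If)$.

By (5), $|Y_j|=O(A\kappa^2)\ell(X_j)$. Applying (6) at both ends of the interval between $X_i$ and $X_j$ gives
$$\Delta G=\bar f\,\Delta P+O\big(A\kappa^2\bar f\,|\Delta P|\big).$$
If $X_i=X_j$, then simply $\Delta G=f(X_i)\Delta P$. So $G$ is a weak drawing with the required error. The bounded variation of $f$ at scale $\ell$ also gives
$$f(X_j)|Y_j|=O(A\kappa^2)\min\big(F(X_j),1-F(X_j)\big),$$
and the other properties of a step follow.

*Adding the steps.* Construct a step $G^+$ on all of $S$ at $s=x_o+\mu$, choosing $a=o$. Whenever $\operatorname{Re}G^+_j\ge1/4$, we have $|\arg u_{oj}|=O(\kappa^3)$. For an indicator step this holds because $(o,j)$ is long. Otherwise it follows from $X_j\ge1/4$, (5) and centredness.

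Choose an open subinterval of $[\frac14,\frac34]$ of length $1/(3n)$ that contains no $\operatorname{Re}G^+_j$. Let $R$ consist of the points whose values lie above it. This set is narrow at $o$, so $|R|\le3|S|/4$. It contains every $j$ with $x_j\ge x_o+4\mu$.

For $s=x_o+\nu\mu$, with integers $8\le\nu\le2/\mu$, we can therefore construct steps $G^s$ on $R$. Extend them by zero to $S$ and put
$$Q^+=\mu\Big(G^++\sum_sG^s\Big).$$
The defining properties of steps give $Q^+_j=\max(x_j-x_o,0)+O(\mu)$.

We check that $Q^+$ is a weak $(\varepsilon+O(A\kappa))$-drawing. Pairs inside $R$ or outside $R$ are covered by (F1). Let $i\notin R$ and $j\in R$.

- If $x_j\ge x_o+5\mu$, the pair is long. Every $\Delta G^s=G^s_j$ then lies in $K_{ij}(O(A\kappa))$.
- Otherwise $\sum_s|\Delta G^s|=O(\xi/\mu)=O(\kappa/n)$, whereas $|\Delta G^+|\ge1/(3n)$.

In both cases (F1) applies.

Rotating everything by $\pi$, repeating the construction and rotating back gives a weak drawing $Q^-$ with $Q^-_j=\min(x_j-x_o,0)+O(\mu)$. Thus $x_o+Q^++Q^-$ is a weak $(\varepsilon+O(A\kappa))$-drawing within $O(\kappa^2)$ of $q$. Adding a sufficiently small positive multiple of the centred drawing of $S$ makes it injective and keeps it within $\kappa$ of $q$. ∎

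### 2.5 Four points suffice

**Theorem 6.** *There are absolute constants $C,\gamma>0$ with the following property. Let a direction field on $n\ge4$ points and $0<\delta\le1$ be given. If every set of at most four points has a $\delta$-drawing, then the whole set has a $(C\delta^\gamma\log^2n)$-drawing.*

*Proof.* By Proposition 2, all sets of at most six points have $\kappa^{160}$-drawings, where $\kappa=O(\delta^{\gamma_1/160})$. We may assume that $\kappa\log^2n$ is below a small absolute constant, since any injective map is a $\pi$-drawing.

Sets with at most one point are $0$-good. By Proposition 5 and induction, sets of size at most $(4/3)^r$ are $O(rA\kappa)$-good for $r\le\lceil\log_{4/3}n\rceil$. Our assumption keeps these errors below $1/2$. Apply the result to the constant sketch of $V$. ∎

**Theorem 7.** *There are absolute constants $C,\gamma>0$ such that every 4-locally consistent $\mathcal{OPRA}_m$ scenario on $n\ge4$ variables has a $(Cm^{-\gamma}\log^2n)$-solution.*

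*Proof.* Each base relation between variables $A,B$ determines $\phi_B-\phi_A$ up to $O(1/m)$. For distinct positions this follows from
$$\phi_B-\phi_A=(\varphi_{AB}-\phi_A)-(\varphi_{BA}-\phi_B)+\pi.$$
Fix a variable $A_0$, and let $\psi_A$ be a possible value of $\phi_A-\phi_{A_0}$. Since $\{A_0,A,B\}$ is consistent, the relation between $A$ and $B$ forces $\phi_B-\phi_A=\psi_B-\psi_A+O(1/m)$. Any solution of a subscenario can thus be rotated so that all its orientations satisfy $\phi_A=\psi_A+O(1/m)$.

By 3-local consistency, prescribed coincidence of positions is an equivalence relation. Choose one representative per class. For each unordered pair of representatives, take an order $(A,B)$ and an angle $a$ in the prescribed range of $\varphi_{AB}-\phi_A$. Set $u_{AB}=-u_{BA}=e^{\mathrm i(\psi_A+a)}$.

Every set of at most four representatives has an $O(1/m)$-drawing. By Theorem 6, all representatives have a drawing with error $O(m^{-\gamma}\log^2n)$. Place each variable $A$ at the position of its representative, with orientation $\psi_A$.

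Relations at equal positions now have error $O(1/m)$. Suppose $A',B'$ have distinct representatives $A,B$. A rotated solution on $\{A,A',B,B'\}$ shows that $\arg u_{AB}-\psi_{A'}$ is within $O(1/m)$ of the range prescribed at $A'$. The same argument applies at $B'$. Hence all errors satisfy the stated bound. ∎

### 2.6 Granularity must grow

The dependence on $n$ cannot be removed. Our construction accumulates a rotation over many scales that no small subset can detect. This idea is borrowed from the quasi-linear maps of Ribe [12] and of Kalton and Peck [4]. The additional task here is to satisfy every small subscenario *exactly*, including at sector boundaries.

**Theorem 8.** *There are absolute constants $\varepsilon_0>0$ and $m_0$ such that, for all $m\ge m_0$ and $k\ge4$, some $k$-locally consistent $\mathcal{OPRA}_m$ scenario on at most $(km)^{5m}$ variables has no $\varepsilon_0$-solution.*

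*Proof.* Put $\omega=\pi/m$. We label each ordered pair with an open sector between consecutive multiples of $\omega$, and the reversed pair with the opposite sector. With orientation $0$ at both points, this specifies a base relation. A *boundary line* is a line whose direction is a multiple of $\omega$. Set
$$T=\lceil4\log_2m\rceil,\qquad g=2^{-T},\qquad\eta=g^2,\qquad D=3/\eta,$$
$$Q=(2D+1)Tm,\qquad K=(k+1)D,\qquad N=(Q+1)K.$$

*The skeleton.* For $1\le\nu\le N$, the $\nu$-th *tooth* is the segment from $a_\nu=\nu(1+2\mathrm i\eta)$ to $b_\nu=a_\nu+1-g-\mathrm i\eta$. Its direction lies in $(-\omega,0)$. Every segment from an earlier tooth to a later one has slope in $(0,3g]$, so its direction lies in $(0,\omega)$.

For $1\le t\le T$, place an *observer* $z_{\nu,t}$ within $2^{-t}/100$ of $b_\nu+2^{-t}e^{\mathrm i\theta_t}$, where $\theta_t$ alternates between $\pi/3$ and $2\pi/3$. Choose these positions generically. Then no boundary line through an observer contains another observer or an end of a tooth, and no two such lines meet on a tooth.

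A tooth and its observers form a *cell*, which lies within distance $2$ of $a_\nu$. If two cells are $d>D$ indices apart, segments from the earlier to the later one have slope between $(2\eta d-4)/(d+4)>0$ and $4\eta$. Their directions lie in $(0,\omega)$. Consequently, at most $Q$ boundary lines through observers cross any one tooth.

*The scenarios.* We construct scenarios $X_h$, each divided into $N$ nonempty cells, with a *start* in the first cell and an *end* in the last. They have two properties:

(a) Pairs from cell $\nu$ to a cell $\nu'>\nu+D$ have label $(0,\omega)$.

(b) Every set of at most $k$ points can be placed with all directions in their labels.

Let $X_0$ consist of $N$ one-point cells, with all forward pairs labelled $(0,\omega)$.

Cell $\nu$ of $X_h$ consists of the observers $z_{\nu,t}$ and a copy $Y_\nu$ of $X_{h-1}$ whose labels are rotated by $-\omega$. The start is that of $Y_1$, and the end is that of $Y_N$. Pairs of observers take their labels from the skeleton. Pairs from $Y_\nu$ to a later copy have label $(0,\omega)$.

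It remains to label pairs of an observer and a point of $Y_\nu$. List the crossings $e_1,e_2,\dots$ of observers' boundary lines with tooth $\nu$, in order from $a_\nu$. For $e_r$, choose a *pivot* $v_r$ in cell $rK$ of $Y_\nu$. Say that $j\in Y_\nu$ is *past* $e_r$ if $j\ne v_r$ and the label of $(v_r,j)$ points to the same side of the $r$-th line as the direction of the tooth.

By (a), points more than $D$ cells after $v_r$ are past $e_r$, and points more than $D$ cells before it are not. Each $j$ is therefore past an initial segment of the crossings. This assigns $j$ to one of the open pieces into which the crossings divide the tooth. For an observer $z$, label $(z,j)$ by the sector in which $z$ sees that piece.

Property (a) follows from the skeleton. Moreover, the starts and ends of the $Y_\nu$ have the same labels, among themselves and with the observers, as the points $a_\nu$ and $b_\nu$.

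*Proof of (b).* A set inside one copy is handled by induction. Otherwise each copy contains at most $k-1$ of the chosen points. Add all pivots. Within each copy, join two points if their cell indices differ by at most $D$, and call the components *groups*.

Pivots are more than $kD$ cells apart. So a group contains at most one pivot and at most $k$ points, and it can be realized by induction. A group without a pivot is assigned to a single piece.

Put the observers at their skeleton positions. Place the groups in order along their teeth. The group of $v_r$ goes to $e_r$, and each other group goes to its own interior point of its piece. Shrink all groups sufficiently. Different groups on one tooth then see each other in the sector $(-\omega,0)$ of the tooth, as (a) requires. Pairs on different teeth are also correct.

The only remaining condition concerns the side of the $r$-th line on which the group of $v_r$ lies. Put $v_r$ exactly at $e_r$. Every other member is then strictly on its prescribed side, because the group realizes its own labels. Move the group back along the tooth by a still smaller amount. Now $v_r$ is also on the correct side, which proves (b).

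*No approximate solution exists.* Take $h=\lfloor m/4\rfloor$ and suppose $X_h$ has an $\varepsilon_0$-solution. By (F2), we may assume that all directions are within $O(\varepsilon_0+1/m)$ of their labels. For a copy $Y$ at any depth, let $v(Y)$ be the vector from its start to its end.

Consider the skeleton triangles
$$b_\nu a_\nu z_{\nu,1},\qquad b_\nu z_{\nu,t}z_{\nu,t+1},\qquad b_\nu z_{\nu,T}a_{\nu+1}.$$
All their angles exceed $1/4$. The successive ratios of their sides at $b_\nu$ are close to $1/2$, except for the last, which is close to $1$. For small $\varepsilon_0$ and large $m$, the corresponding ratios in the solution are at most $2/3$ and $2$. The gap from the end of $Y_\nu$ to the start of $Y_{\nu+1}$ therefore has length at most
$$2(2/3)^T|v(Y_\nu)|\le m^{-2}|v(Y_\nu)|.$$

This holds at every depth. With sums over the innermost copies of $X_0$, induction gives
$$\Big|v(X_h)-\sum v(Y)\Big|\le\big((1+m^{-2})^h-1\big)\sum|v(Y)|=O(1/m)\sum|v(Y)|.$$
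Each innermost vector has label $(-h\omega,-(h-1)\omega)$. By (F1), the direction of $v(X_h)$ is $-\pi/4+O(\varepsilon_0+1/m)$. Its own label is $(0,\omega)$, a contradiction.

Finally, for large $m$ we have $2N\le km^{18}$ and $|X_h|\le(2N)^{h+1}\le(km)^{5m}$. ∎

## 3 Applications to constraint reasoning

Let $m_k(n,\varepsilon)$ be the least granularity from which onward $E_k(n,m)\le\varepsilon$. Choose $\varepsilon_0$ small enough for both Proposition 1 and Theorem 8. These two results and Theorem 7 answer the question of the introduction.

**Corollary 9.** *Fix $0<\varepsilon<\varepsilon_0$. Then $m_3(n,\varepsilon)=\infty$ for $n\ge4$. For every fixed $k\ge4$ and all sufficiently large $n$,*
$$\Omega\!\left(\frac{\log n}{\log\log n}\right)\le m_k(n,\varepsilon)\le\left(\frac{\log n}{\varepsilon}\right)^{O(1)}.$$

For each $m$, the consistent four-variable scenarios form a finite table, just as the consistent triples form the composition table. Given this table, 4-local consistency takes $O(n^4)$ lookups and no geometric computation.

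Navigation tasks such as those surveyed in [10] usually have missing or disjunctive constraints. A search procedure can refine such a network to scenarios and test them against the table. If no refinement passes, the network is inconsistent. If one passes, the network has a solution within the tolerance of Theorem 7. The search itself may take exponential time.

The approximation can also give exact conclusions on a coarser level. Suppose a coarse network prescribes the same coincidences as a fine, 4-locally consistent scenario. Suppose also that each of its angular ranges contains the corresponding fine range with a margin exceeding $Cm^{-\gamma}\log^2n$. Then the solution from Theorem 7 satisfies the coarse network exactly.

Once orientations are fixed as in the proof of Theorem 7, convex sector constraints are linear in the positions. Coordinates can then be found by linear programming, as for the Star calculus and StarVars [6, 11]. Theorem 7 guarantees that the program with widened sectors is feasible whenever the four-variable tests succeed.

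## 4 Summary and Conclusion

Finer granularity does not make algebraic closure approximately complete for $\mathcal{OPRA}_m$ scenarios. It does make four-variable tests approximately complete. For a fixed, sufficiently small angular tolerance, the granularity they need is $(\log n)^{\Theta(1)}$, and the lower bound persists for tests on any larger fixed number of variables.

The exponent remains open. Our lower bound is nearly linear in $\log n$, while the upper bound is a large power of it. Closing this gap, with explicit constants, would show whether the guarantee is useful at the granularities employed in practice.
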